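# Limits of noise shaping by adaptation in the mean-field theory of resonant chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation improves the signal-to-noise ratio (SNR) with which a chaotic random network transmits slow signals. We ask how large the improvement can be. We work in stationary dynamical mean-field theory, with weak signals and no external noise, and study the gain $\Gamma$ of the SNR over its value at the worst frequency. Consider linear units of any dimension whose response vanishes nowhere and has a unique, nondegenerate maximum at positive frequency. Let the rate function be odd, bounded and compressive, with a nonzero cubic term. We prove that solutions with a continuous spectrum exist just above the onset of chaos. As the onset is approached, all of them satisfy
$$\Gamma(0)\le(7+4\sqrt3)^{(1+o(1))Q},$$
where $Q$ is the quality factor of the network oscillation. This ceiling of 11.4 dB per unit of $Q$ is sharp: the error function attains it for every such unit. For the hyperbolic tangent we obtain the exact exponent, which leaves the ceiling at an explicit threshold. For the piecewise-linear rate function with which the effect was discovered, the gain is at most polynomial in the coherence of the activity, at every coupling strength and in every dimension.

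## I. Introduction

Large random networks of rate units generate their own noise through chaos [1]. The spectrum of this noise depends on the dynamics of single neurons, so cellular mechanisms can determine which signals a network transmits well.

Spike-frequency adaptation is an important example. In a linear network it filters signal and input noise alike and leaves the SNR unchanged [2]. Muscinelli, Gerstner and Schwalger [3] found that the chaotic phase is different. They extended dynamical mean-field theory (DMFT) to multi-dimensional units and identified a narrow-band state, resonant chaos. Their numerical solutions showed that in this state the SNR is lowest near the resonance and enhanced at low frequencies. They did not determine how large the enhancement can become, or whether other units or rate functions would do better.

Related studies of adaptive networks have addressed timescales [4] and low-rank connectivity [5]. Shen and Hu [6] and Clark [7] showed that the nonlinear residual of the rate acts as the noise source of an equivalent linear network. This residual also sets the SNR. The problem is therefore to estimate its spectrum far from the peak, where it can be smaller than every power of the distance to onset.

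The closest result on spectral tails is due to Yadav, Shaidurov and Kadmon [8]. For one-dimensional units at fixed coupling, they found that the high-frequency tail is exponential for erf, stretched exponential for tanh, and algebraic for piecewise-linear functions. Their analysis, like the classical sech profile near onset [1, 9], uses the Newtonian equation for the autocorrelation. That equation is not available for adaptive units. In wave problems, sech envelopes at an oscillatory bifurcation are familiar [10], and their exponentially small Fourier tails have been analyzed by formal asymptotics [11].

Here we determine the noise at a fixed frequency, including zero, as a resonant network approaches onset. Under the assumptions of section II, we prove a lower bound on this noise and show that it is attained. The bound applies to every mean-field solution with a bounded spectral density, without any ansatz for its form.

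Sections II and III introduce the model and its mean-field description. Section IV gives the line shape near onset, and section V gives the limits on signal transmission. We state the general results first and then specialize to adaptation. The proofs are in the appendices.

## II. Microscopic model

*General setting.* We use the network of Ref. [3]. Each of $N$ units has $D$ variables,
$$\dot x_i^\alpha=\sum_{\beta=1}^D \mathrm A^{\alpha\beta}x_i^\beta+\delta^{\alpha1}\Big(\sum_jJ_{ij}\phi(x_j^1)+I_i(t)\Big),\qquad J_{ij}\sim\mathcal N(0,g^2/N).$$
The real matrix $\mathrm A$ has eigenvalues with negative real parts. The rate function $\phi$ is odd, bounded and continuous, with $\phi'(0)=1$. In terms of the angular frequency $\omega$, define
$$G(\omega)=\big|[(i\omega-\mathrm A)^{-1}]^{11}\big|^2,\qquad g_c^{-2}=\max G,\qquad P(\omega)=\frac1{g_c^2G(\omega)}-1\ge0 .$$
We assume throughout that $G$ has no real zero. Note that $P$ grows quadratically at infinity. We write $\epsilon=g/g_c-1$ and $\lambda=(g/g_c)^2$.

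The results near onset use two further assumptions.

**(R)** $G$ attains its maximum only at $\pm\omega_0$, where $\omega_0>0$, and $P(\omega)\sim(\omega-\omega_0)^2/W^2$ as $\omega\to\omega_0$, for some $W>0$.

**(S)** $|\phi(x)|<|x|$ for $x\ne0$, and $\phi(x)=x-x^3/3+o(x^3)$ as $x\to0$.

The parameter $W$ is the width of the single-unit resonance. Any negative cubic coefficient can be brought to $-1/3$ by rescaling $x$. Assumption (S) holds for $\tanh x$ and for $\phi_{\rm erf}(x)=\int_0^xe^{-t^2}dt$. It fails for the function $\phi_{PL}(x)=\max(-1,\min(x,1))$ used in Ref. [3], which we treat separately.

*Network with adaptation.* For $\dot x=-x-a+\text{input}$ and $\dot a=\gamma(\beta x-a)$, assumption (R) holds whenever
$$\omega_0^2=\gamma\sqrt{\beta(\beta+2\gamma+2)}-\gamma^2$$
is positive. In this case $g_c^2=1+\gamma^2-2\beta\gamma+2\omega_0^2$, and
$$\frac1{G(\omega)}=g_c^2+\frac{(\omega^2-\omega_0^2)^2}{\omega^2+\gamma^2},\qquad W=\frac{g_c\sqrt{\omega_0^2+\gamma^2}}{2\omega_0}.\tag{1}$$

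## III. Mean-field theory

*General theory.* We take the stationary DMFT of Ref. [3] as our starting point. Without input, the activation $x$ is a centered Gaussian process with variance $q$ and normalized autocorrelation $\rho(\tau)=\int e^{i\omega\tau}\mu(\omega)\,d\omega$. Let
$$h_n(q)=\frac1{n!}\big\langle\phi(\sqrt q\,\eta)\,\mathrm{He}_n(\eta)\big\rangle^2,$$
where $\eta$ is standard normal and $\mathrm{He}_n$ are the Hermite polynomials. Only odd $n$ contribute, and all sums over $n$ below are restricted to odd values. Self-consistency reads
$$q\mu=g^2G\sum_{n\ge1}h_n\,\mu^{*n},\tag{2}$$
where $\mu^{*n}$ is the $n$-fold convolution.

A **chaotic state** is a solution of Eq. (2) in which $q>0$ and $\mu$ is a bounded, even probability density. As in Ref. [3], the name refers to the continuous spectrum. We make no claim about Lyapunov exponents.

Separating the term $n=1$ gives
$$(m+P)\mu=\sigma\nu,\qquad \nu=\sum_{n\ge3}p_n\mu^{*n},\tag{3}$$
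where
$$m=1-\frac{\lambda h_1}{q},\qquad \sigma=\frac\lambda q\sum_{n\ge3}h_n,\qquad p_n=\frac{h_n}{\sum_{k\ge3}h_k}.$$
The probability density $\nu$ is the normalized spectrum of the nonlinear residual [6, 7]. It is continuous because $\mu\in L^2$.

In every chaotic state, $m>0$ and $\nu>0$ everywhere. To see this, choose $n\ge3$ with $p_n>0$. The continuous function $\mu^{*(n-1)}$ is positive on some interval $(-\delta,\delta)$. Hence $\nu>0$ on the $\delta$-neighborhood of the support of $\mu$. By Eq. (3), the support contains this neighborhood, so it is the whole line. It follows that $m+P\ge\sigma\nu/\|\mu\|_\infty>0$, and evaluation at a zero of $P$ gives $m>0$. In particular, $\mu$ can be taken continuous and positive.

*Response to a weak periodic signal.* Let $I_i=A_I\cos(\omega t+\varphi_i)$, with independent uniform phases. The activation splits into a Gaussian background $x_b$ and an independent periodic part $x_p$, with lines of weight $\ell_k$ at $\pm k\omega$ [3, 12]. The SNR is $\ell_1$ divided by the background density at $\omega$ and by a fixed bin width $\Delta\omega$.

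By the weak-signal limit we mean $A_I\to0$ along driven solutions that tend to a chaotic state. That is, $\langle x_p^2\rangle\to0$, $\langle x_b^2\rangle\to q$, and the background density at $\omega$ tends to $q\mu(\omega)$.

The periodic part of the rate is
$$\bar\phi(x_p)=\langle\phi(x_b+x_p)\rangle_{x_b}=\bar\phi'(0)x_p+O(|x_p|^3),\qquad \bar\phi'(0)^2\to h_1/q .$$
Since $x_p$ is a Gaussian process plus an independent sinusoid, $\langle x_p^6\rangle=O(\langle x_p^2\rangle^3)$. Self-consistency of the lines therefore gives
$$\big[1/G(k\omega)-g^2\bar\phi'(0)^2\big]\ell_k=\delta_{k1}A_I^2/4+e_k,\qquad \sum_k|e_k|=O(\langle x_p^2\rangle^2).$$
The bracket tends uniformly to $g_c^2(m+P)\ge g_c^2m>0$. Summing over $k$ shows that $\langle x_p^2\rangle=O(A_I^2)$, so the errors are negligible. Using Eq. (3), we find
$$\frac{\mathrm{SNR}(\omega)}{A_I^2}\longrightarrow\frac1{4\Delta\omega\,g_c^2\,q\sigma\,\nu(\omega)}.\tag{4}$$
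The gain of the SNR over its value at the worst frequency is thus
$$\Gamma(\omega)=\frac{\max\nu}{\nu(\omega)}.\tag{5}$$
Our theorems concern this quantity, which is defined for every chaotic state. Its value at $\omega=0$ describes the limit of slow signals.

## IV. Resonant chaos near onset

The quality factor $Q$ is the peak frequency of $\mu$ divided by the full width of the peak at half maximum. Set
$$\kappa=\frac{W\epsilon}2,\qquad u_*(\xi)=\frac12\operatorname{sech}\frac{\pi\xi}2 .$$

**Theorem 1.** *Assume (R) and (S). A chaotic state exists for every sufficiently small $\epsilon>0$. For every choice of chaotic states, as $\epsilon\downarrow0$ we have $q\sim\epsilon$ and*
$$\sup_\tau\big|\rho(\tau)-\operatorname{sech}(\kappa\tau)\cos\omega_0\tau\big|\to0,\qquad \sup_{\xi\ge-\omega_0/\kappa}\big|2\kappa\mu(\omega_0+\kappa\xi)-u_*(\xi)\big|\to0 .$$
*Consequently,*
$$Q\sim\frac{\pi\omega_0}{W\epsilon\,\ln(7+4\sqrt3)}.\tag{6}$$

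The limiting envelope equation also has periodic solutions, and its decaying solution could repeat at widely separated lags. Appendix A excludes both possibilities by using the positivity of the spectrum. Appendix B proves existence.

Theorem 1 describes frequencies within $O(\epsilon)$ of the resonance. Zero frequency lies of order $1/\epsilon$ line widths away, where the error in Theorem 1 could far exceed $u_*$. The next section determines when the tail of $u_*$ can be extrapolated that far.

## V. Limits on signal transmission

### A. A universal ceiling

The cubic term mixes three frequencies near $\pm\omega_0$ and can triple their detuning from the resonance. Repeated mixing forces a minimum amount of noise into the low frequencies (appendix C).

**Theorem 2.** *Assume (R) and (S), and fix $\omega\in[0,2\omega_0]$. For every choice of chaotic states,*
$$\limsup_{\epsilon\downarrow0}\ \epsilon\ln\Gamma(\omega)\le\frac{\pi|\omega-\omega_0|}{W}.\tag{7}$$
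*Equivalently, $\Gamma(\omega)\le(7+4\sqrt3)^{Q\,(|1-\omega/\omega_0|+o(1))}$.*

At zero frequency, the ceiling is $10\log_{10}(7+4\sqrt3)\approx11.44$ dB per unit of $Q$. It does not depend on $D$, $\mathrm A$ or $\phi$.

Appendix A also shows that $q\sigma\max\nu$ is of order $\epsilon^2$. The absolute SNR in Eq. (4) therefore has the same exponential rate as $\Gamma$.

### B. Rate functions that attain the ceiling

For $r>0$ and $z\ge0$, define
$$E_r(z)=\min_{0<\alpha\le\pi/2}\Big[\alpha z+\frac{r^2\cos\alpha}{1-\cos\alpha}\Big].\tag{8}$$
The bracket is convex in $\alpha$, with derivative $z-r^2$ at $\alpha=\pi/2$. Hence $E_r(z)=\pi z/2$ for $z\le r^2$, and $E_r(z)<\pi z/2$ otherwise.

**Theorem 3.** *Assume (R), and fix $\omega\in[0,2\omega_0]$. For every choice of chaotic states,*
$$\lim_{\epsilon\downarrow0}\epsilon\ln\Gamma(\omega)=\begin{cases}\pi|\omega-\omega_0|/W,&\phi=\phi_{\rm erf},\\[2pt] E_{\pi/2}\big(2|\omega-\omega_0|/W\big),&\phi=\tanh .\end{cases}$$
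*Thus the error function always attains the ceiling. The hyperbolic tangent attains it if and only if $|\omega-\omega_0|\le\pi^2W/8$.*

The proof is in appendix D. The threshold for tanh comes from a competition between two sources of noise. Close to the resonance, repeated cubic mixing sets the exponent. Beyond the threshold, a single Hermite term of order proportional to $1/\epsilon$ produces more noise. For large $z$, Eq. (8) gives $E_{\pi/2}(z)\sim\frac32(\pi z)^{2/3}$.

*Network with adaptation.* For the parameters $\gamma=0.25$ and $\beta=1$ of Ref. [3], Eq. (1) gives $\omega_0\approx0.637$ and $W\approx0.629$. Since $\omega_0/W<\pi^2/8$, both rate functions attain the ceiling at zero frequency. To leading order,
$$Q\approx1.21/\epsilon,\qquad \ln\Gamma(0)\approx3.18/\epsilon .$$
A single adaptation variable therefore achieves the best exponent per unit of $Q$ allowed by (R) and (S). If instead $\beta\to\infty$ at fixed $\gamma$, then $\omega_0\to\infty$ and $W\to(1+\gamma)/2$. Sufficiently strong adaptation thus takes the tanh network below the ceiling.

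### C. The piecewise-linear rate function

For $\phi_{PL}$ there is a much lower ceiling, which needs neither resonance nor proximity to onset. We measure coherence by
$$K=\Omega\max\mu,\qquad \Omega^2=\int\omega^2\mu(\omega)\,d\omega .$$
The integral is finite by Eq. (3). For a spectrum peaked at $\omega_p>0$, normalization of $\mu$ gives $K\le2Q\,\Omega/\omega_p$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\phi=\phi_{PL}$, and let $D$, $\mathrm A$ and $g$ be arbitrary within the general setting of section II. Then every chaotic state satisfies*
$$\Gamma(\omega)\le CK^5\ln^2(2+K)\qquad\text{for all }|\omega|\le\Omega .$$

The proof is in appendix E. For comparison, the states of Theorem 1 have $K\sim\omega_0/(4\kappa)$, so the error function gives $\Gamma(0)=e^{(2\pi+o(1))K}$. At high coherence, no choice of auxiliary variables allows $\phi_{PL}$ to match this gain.

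## VI. Discussion

We have determined how far the low-frequency enhancement of Ref. [3] can be pushed near a nondegenerate resonant onset. With the original rate function, the gain is at most polynomial in the coherence. With the error function it is exponential, and no unit and rate function satisfying (R) and (S) give a larger exponent per unit of $Q$.

The ordering of erf, tanh and $\phi_{PL}$ agrees with the high-frequency tails of one-dimensional units [8]. Those tails do not determine the behavior at fixed frequency, however. In particular, erf and tanh belong to different tail classes, yet they have exactly the same exponent throughout a band that can include zero frequency.

### Extensions and limitations

The limits are taken in a definite order: first $N\to\infty$, then $A_I\to0$, and, in Theorems 1–3, finally $g\downarrow g_c$. External noise, finite size and mixing between a finite signal and the chaos are not included, and they can be expected to cut off an exponential gain. We do not estimate the $o(1)$ terms, so these three theorems give no numerical prediction at couplings such as $g=2g_c$.

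We have not proved uniqueness or dynamical stability of the chaotic states. For $\phi_{PL}$, we bound all chaotic states without proving that they exist, and we do not claim that the power five is optimal. Finally, (R) excludes flat-topped responses and responses with several equal maxima. Whether such finely tuned units can exceed 11.44 dB per unit of $Q$ remains open.

## Appendix A: Line shape of all chaotic states

In appendices A–D, $c$ and $C$ denote positive constants independent of $\epsilon$.

**Rescaling.** By (S) and dominated convergence,
$$q^{-3/2}\big[\phi(\sqrt q\eta)-\sqrt q\eta\big]\to-\eta^3/3\quad\text{in }L^2\text{ as }q\to0 .$$
Since $\eta^3=\mathrm{He}_3+3\,\mathrm{He}_1$, it follows that
$$h_1/q=1-2q+o(q),\qquad h_3\sim\tfrac23q^3,\qquad p_3\to1.\tag{A1}$$

Integration of Eq. (3) gives $m+\int P\mu=\sigma$, and hence $1\le\lambda\langle\phi^2\rangle/q$. By (S) and boundedness, $\langle\phi^2\rangle/q$ stays below a constant less than one on every half-line $q\ge q_0>0$. Therefore $q\to0$ as $\epsilon\to0$. Then $0<m\le\sigma\sim\frac23q^2$, and Eq. (A1) gives $q\sim\epsilon$.

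Put $L=\omega_0/\kappa$ and
$$u(\xi)=2\kappa\mu(\omega_0+\kappa\xi)\mathbf 1_{\xi\ge-L},\qquad U(t)=\int e^{i\xi t}u(\xi)\,d\xi .$$
Then $u$ is a probability density, and $\rho(\tau)=\mathrm{Re}[e^{i\omega_0\tau}U(\kappa\tau)]$. Let a bar denote multiplication by $4/\epsilon^2$, with $P$ evaluated at $\omega_0+\kappa\xi$. Equation (3) becomes
$$(\bar m+\bar P(\xi))\,u(\xi)=\bar\sigma\,2\kappa\nu(\omega_0+\kappa\xi),\qquad\xi\ge-L.\tag{A2}$$
Here $\bar\sigma\to8/3$, and $\bar P\to\xi^2$ locally uniformly. By (R), $\bar P\ge c\xi^2$ for $\xi\ge-L$, and $\bar P\le C\xi^2$ for $|\xi|\le L$. In particular, $\int\xi^2u\le C$.

With $\check u(\xi)=u(-\xi)$, expansion of the convolution gives
$$8\kappa\mu^{*3}(\omega_0+\kappa\xi)=3(u*u*\check u)(\xi)+u^{*3}(\xi-2L)+3(u*\check u*\check u)(\xi+2L)+\check u^{*3}(\xi+4L).\tag{A3}$$

**Limits at arbitrary lags.** Take any sequence of states with $\epsilon_j\to0$. By tightness, we may assume that $u_j$ converges weakly to a probability measure $u_\infty$ and that $\bar m_j\to m_*\ge0$.

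For any real numbers $t_j$, a subsequence of the measures $e^{i\xi t_j}u_j(\xi)d\xi$ converges weakly to a complex measure $v$ with $|v|\le u_\infty$. Its Fourier transform $V$ is $C^2$, and $U_j(t_j+t)\to V(t)$. Multiply Eq. (A2) by $e^{i\xi t_j}$ and pass to the limit on compact sets. The last three terms of Eq. (A3) vanish there by tightness, and the terms $n\ge5$ have total mass $1-p_3\to0$. Taking Fourier transforms gives
$$-V''+m_*V=2|V|^2V.\tag{A4}$$
This equation conserves $e=|V'|^2-m_*|V|^2+|V|^4$ and $J=\mathrm{Im}(\bar VV')$. Thus $y=|V|^2$ satisfies
$$y'^2=4\Pi(y),\qquad y''=2\Pi'(y),\qquad \Pi(y)=-y^3+m_*y^2+ey-J^2.\tag{A5}$$

For $\theta\in(0,1)$, let $t_j(\theta)$ be the largest $t$ with $|U_j(t)|=\theta$. It exists by the Riemann–Lebesgue lemma. The corresponding limit satisfies
$$|V(0)|=\theta,\qquad |V(t)|\le\theta\quad\text{for }t\ge0.\tag{A6}$$

**The measure $u_\infty$ is not purely atomic.** Suppose that it is, and let $\delta>0$ be the sum of the squared masses of its atoms. Then $u_\infty*\check u_\infty$ has an atom of mass $\delta$ at zero. Equation (A4) with $t_j=0$ reads
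$$(m_*+\xi^2)u_\infty=2u_\infty*u_\infty*\check u_\infty ,$$
so $m_*+\xi^2\ge2\delta$ at every atom.

Choose $\theta^2<\delta$, and take $V$ as in Eq. (A6). The measure $v\neq0$ is carried by the atoms of $u_\infty$, with masses $v_\xi$. Multiply Eq. (A4) by $\bar V$, average over $[0,T]$, and let $T\to\infty$. This gives the contradiction
$$2\delta\sum|v_\xi|^2\le\sum(m_*+\xi^2)|v_\xi|^2\le2\theta^2\sum|v_\xi|^2 .$$

**Identification of the limit.** Take $t_j=0$. Since $u_\infty$ is not supported on a lattice, $y(t)<y(0)=1$ for $t\ne0$. If $y'$ vanished at some $t>0$, time reversal in Eq. (A5) would give $y(2t)=1$. Hence $y$ decreases to a double root $y_1$ of $\Pi$, and
$$\Pi(y)=(1-y)(y-y_1)^2 .$$
Evaluation at zero gives $y_1^2=-J^2$. Therefore $y_1=J=e=0$ and $m_*=1$. It follows that $V'(0)=0$, so $V=\operatorname{sech}$ and $u_\infty=u_*$.

**There are no distant pulses.** We claim that $t_j(\theta)$ is bounded for each $\theta$. Otherwise, pass to a subsequence with $t_j=t_j(\theta)\to\infty$. Since $|v|\le u_*$, both $V$ and $V'$ vanish at infinity, so $e=J=0$. By Eq. (A5), the positive maximum of $|V|$ equals one. Thus $|U_j(t_j+s)|\to1$ for some $s$.

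Every characteristic function satisfies $1-|U(2t)|\le4(1-|U(t)|)$. Hence $|U_j(2t_j+2s)|\to1$, which contradicts the definition of $t_j$. We conclude that $U\to\operatorname{sech}$ uniformly on the whole line.

**Convergence of densities.** Multiply Eq. (3) by $\mu$ and use Plancherel's identity:
$$m\int\rho^2\le\sigma\sum p_n\int\rho^{n+1}\le\sigma\int\rho^4 .$$
For small $\epsilon$ we have $\sigma/m\le3$, and $|\rho(\tau)|\le1/2$ for $|\tau|\ge2/\kappa$. Hence $\int\rho^2\le3(4/\kappa+\frac14\int\rho^2)$. The integral is finite, so we obtain
$$\|\mu^{*n}\|_\infty\le\|\mu\|_2^2\le C/\kappa\qquad(n\ge2).\tag{A7}$$

In particular, $U$ is bounded in $L^2$ and therefore converges to $\operatorname{sech}$ in $L^3$. Each triple convolution in Eq. (A3), before shifting, then converges uniformly to $u_*^{*3}=(1+\xi^2)u_*/2$. The terms $n\ge5$ are uniformly negligible by Eqs. (A1) and (A7).

Equation (A2) now gives $u\to u_*$ locally uniformly. It also gives $u\le C/(1+\xi^2)$, so the convergence is uniform. Moreover,
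$$c/\kappa\le\nu(\omega_0)\le\max\nu\le C/\kappa.\tag{A8}$$
The full width of $u_*$ at half maximum is $\frac2\pi\ln(7+4\sqrt3)$, which proves Eq. (6). ∎

## Appendix B: Existence

We use a normalized iteration of the type introduced by Petviashvili for solitary waves [13]. Its advantage here is that it preserves positivity of the spectrum.

**The limiting map.** Let $X$ be the real Hilbert space $L^2((1+\xi^2)d\xi)$. It embeds in $L^1$, and convolution is a bounded bilinear map on it. Define
$$\mathcal N(u)=\frac{2\,u*u*\check u}{1+\xi^2},\qquad T(u)=\frac{\mathcal N(u)}{\int\mathcal N(u)} .$$
Then $\mathcal N(u_*)=u_*$. The derivative of $\mathcal N$ at $u_*$ is
$$\mathcal Lw=\frac{2\,u_**u_**(2w+\check w)}{1+\xi^2}.$$
This operator is self-adjoint on $X$. In the time domain it is the compact operator $(1-\partial_t^2)^{-1}\operatorname{sech}^2t$, multiplied by 6 on even functions and by 2 on odd functions.

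We use the Pöschl–Teller spectrum [14]. The equation $-f''+f=\Lambda f\operatorname{sech}^2t$ has a nonzero $L^2$ solution exactly when $\Lambda=j(j+1)$ with $j=1,2,\dots$. This solution is unique up to a factor and has parity $(-1)^{j-1}$. Hence $\mathcal L$ has the simple eigenvalue 3, with eigenvector $u_*$, and the rest of its spectrum lies in $[0,1/2]$.

On the hyperplane $\int w=0$, the norm $\|w\|'=\operatorname{dist}_X(w,\mathbb Ru_*)$ is equivalent to the norm of $X$. Since $DT(u_*)w=\mathcal Lw-u_*\int\mathcal Lw$, we have $\|DT(u_*)w\|'\le\frac12\|w\|'$. We can therefore fix a small $\delta>0$ such that on
$$\mathcal K=\Big\{u\in X:\ u\ge0,\ \int u=1,\ \|u-u_*\|'\le\delta\Big\}$$
we have
$$\|T(u)-u_*\|'\le\tfrac34\delta,\qquad \Big|\int\mathcal N(u)-1\Big|\le\tfrac14.\tag{B1}$$

**The map at positive $\epsilon$.** Take $(u,m)\in\mathcal K\times[\epsilon^2/8,\epsilon^2/2]$. Differentiation of the Gaussian density gives
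$$\frac d{dq}\sqrt{h_1/q}=\tfrac12q^{-3/2}\langle\mathrm{He}_3(\eta)\phi(\sqrt q\eta)\rangle\to-1\qquad(q\to0).$$
Thus $h_1(q)/q=(1-m)/\lambda$ has a unique small solution $q\sim\epsilon$, which is continuous in $m$. It determines $\sigma\sim\frac23\epsilon^2$ and the weights $p_n$.

In this appendix only, set $\kappa=W\sqrt m$ and $L=\omega_0/\kappa$. Let $\mu$ be the density of $\pm(\omega_0+\kappa\xi)$, where $\xi$ has density $u$ and the sign is fair. Form $\nu=\sum p_n\mu^{*n}$ and define
$$H(\xi)=\frac{m\,\mathbf 1_{\xi\ge-L}}{m+P(\omega_0+\kappa\xi)},\qquad w(\xi)=H(\xi)\,2\kappa\nu(\omega_0+\kappa\xi),$$
$$u^+=w\Big/\!\int w,\qquad m^+=\sigma\int w .$$

By (R), $H\le C/(1+\xi^2)$, and $H\to1/(1+\xi^2)$ in $X$. By Young's inequality, all triple convolutions of $u$ and $\check u$ are bounded by $C/(1+|\xi|)$, uniformly on $\mathcal K$. After multiplication by $H$, the three shifted terms in Eq. (A3) therefore tend to zero in $X$. So do the terms $n\ge5$, because $p_3\to1$ and $\kappa\|\mu^{*n}\|_\infty\le\|u\|_2^2$. Consequently,
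$$\|w-\tfrac38\mathcal N(u)\|_X\to0\quad\text{uniformly in }(u,m).$$
Thus $u^+=T(u)+o(1)$ and $m^+/\epsilon^2=\frac14\int\mathcal N(u)+o(1)$. By Eq. (B1), the map sends $\mathcal K\times[\epsilon^2/8,\epsilon^2/2]$ into itself for small $\epsilon$.

The set $\mathcal K$ is convex and weakly compact. Its weak topology is that of weak convergence of probability measures. The map is continuous in this topology, because convolution is weakly continuous, $(p_n)$ is continuous in $\ell^1$, and $m/(m+P)$ is bounded and continuous.

The Schauder–Tychonoff theorem now gives a fixed point. There, $m=\sigma\int w$, so $\mu=\sigma\nu/(m+P)$. This is Eq. (3), and $\mu$ is bounded. ∎

## Appendix C: Lower bound on the noise

We prove Theorem 2. The case $\omega=\omega_0$ follows from Eq. (A8), so let $\omega\ne\omega_0$.

Keeping only the first term of Eq. (A3) in Eq. (A2) gives
$$u(\xi)\ge\frac{c}{1+\xi^2}\,(u*u*\check u)(\xi),\qquad|\xi|\le L .$$
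Let $\psi(x)=\min_{|\xi|\le x}u(\xi)$. Suppose that $x\ge2$ and $|\xi|\le3x-3\le L$. Restrict the first two arguments of the convolution to $\xi/3+[-\frac12,\frac12]$. This region has area one, and on it all three arguments lie in $[-x,x]$. Therefore
$$\psi(3x-3)\ge c\,x^{-2}\psi(x)^3.\tag{C1}$$

For $y\ge1$, put $x_k=\frac32+3^ky$, so that $x_{k+1}=3x_k-3$. As long as $x_k\le L$, iteration of Eq. (C1) gives
$$3^{-k}\ln\psi(x_k)\ge\ln\psi(x_0)-\sum_{i\ge0}\frac{C+2\ln x_i}{3^{i+1}}\ge\ln\psi(x_0)-C-\ln y .$$

Fix $R\ge3$ and let $x=|\omega-\omega_0|/\kappa\le L$. For small $\epsilon$, we can write $x=x_k$ with $y\in[R,3R)$. Theorem 1 then gives $\psi(x_0)\ge ce^{-\pi y/2}$, with $c$ independent of $R$. Since $3^k\le x/y$,
$$\ln\psi(x)\ge-x\Big(\frac\pi2+\frac{C+\ln R}{R}\Big).$$
By Eqs. (A2) and (A8), $\Gamma(\omega)\le C/\psi(x)$. Finally, $\epsilon x=2|\omega-\omega_0|/W$. Letting $\epsilon\to0$ and then $R\to\infty$ proves Eq. (7). ∎

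## Appendix D: Analytic rate functions

We prove Theorem 3. Both rate functions satisfy $\phi'(x)=\int_0^\infty b(k)\cos(kx)\,dk$, with
$$b_{\rm erf}(k)=\frac{e^{-k^2/4}}{\sqrt\pi},\qquad b_{\tanh}(k)=\frac{k}{\sinh(\pi k/2)} .$$
Gaussian integration by parts gives, for odd $n$,
$$h_n=\frac{q^n}{n!}\Big(\int_0^\infty k^{n-1}b(k)e^{-qk^2/2}dk\Big)^2.\tag{D1}$$
We will also use $\int e^{s\xi}u_*(\xi)\,d\xi=\sec s$ for $|s|<\pi/2$. Write $z=2|\omega-\omega_0|/W$ for the frequency in the theorem.

### 1. Upper bound on the noise

Fix any $r>0$ for erf, or any $r\in(0,\pi/2)$ for tanh. We show that
$$\liminf\epsilon\ln\Gamma(\omega)\ge E_r(z).\tag{D2}$$

Since $be^{rk}\in L^2$, the Cauchy–Schwarz inequality in Eq. (D1), together with Eq. (A1), gives
$$p_n\le C\int_0^\infty k^4e^{-2rk}\,\pi_k(n-3)\,dk,\qquad \pi_k(j)=e^{-qk^2}\frac{(qk^2)^j}{j!}.\tag{D3}$$

**A weighted norm.** Let $d(\omega)\le\omega_0$ be the distance from $\omega$ to the nearest odd multiple of $\omega_0$. Fix $\theta_0\in(0,1)$. For $\theta\in[0,\theta_0]$, define
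$$w_\theta(\omega)=\exp\Big[\frac\theta qE_r\Big(\frac{q\,d(\omega)}\kappa\Big)\Big],\qquad \|f\|_\theta=\int w_\theta|f|+\kappa\sup w_\theta|f| .$$
Because $q/\kappa$ is bounded, $w_\theta\le e^{C_0/q}$ for some constant $C_0$. Put $\delta=\min\{1,(1-\theta_0)r^2/(2C_0)\}$.

For fixed $R$, split $\mu=\mu_0+\mu_1$, where $\mu_0$ is the restriction to the frequencies $\pm\omega_0+\kappa\zeta$ with $|\zeta|\le R$. Equation (A2) gives
$$\mu_1\le CR^{-2}\nu.\tag{D4}$$

**Claim.** There is a constant $C_1$, independent of $R$, such that for all sufficiently small $\epsilon$ (depending on $R$) and all $\theta\le\theta_0$,
$$\|\mu_1\|_\theta\le\delta\quad\Longrightarrow\quad\|\nu\|_\theta\le C_1 .$$

To prove the claim, fix $k>0$ and choose $\alpha\in(0,\pi/2)$ with $\sec\alpha-1=r/(qk)$. By Eq. (8),
$$q^{-1}E_r(q\xi)\le\alpha\xi+rk\qquad(\xi\ge0).$$
The function $E_r$ is concave and increasing with $E_r(0)=0$, so it is subadditive.

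Consider a sum of an odd number $n$ of frequencies $\omega_i$, and let $S$ index those drawn from $\mu_0$. A sum of $n$ odd integers is odd, so
$$d\Big(\sum\omega_i\Big)\le\kappa\Big|\sum_{i\in S}\zeta_i\Big|+\sum_{i\notin S}d(\omega_i).$$
Using subadditivity and $e^{|x|}\le e^x+e^{-x}$, we obtain
$$w_\theta\,\mu^{*n}\le e^{\theta rk}\big(f_+^{*n}+f_-^{*n}\big),\qquad f_\pm=e^{\pm\theta\alpha\zeta}\mu_0+w_\theta\mu_1 .$$

By Theorem 1 and the hypothesis of the claim, uniformly in $\alpha$ and $\theta$,
$$\int f_\pm\le M:=\sec(\theta\alpha)+2\delta,\qquad\kappa\sup f_\pm\le2 .$$
Hence $\|\mu^{*n}\|_\theta\le6e^{\theta rk}M^n$. We have $M\le\sec(\theta_0\pi/2)+2$, and convexity of the secant gives $M-1\le\theta r/(qk)+2\delta$. Summation against the Poisson weights yields
$$\sum_n\pi_k(n-3)\|\mu^{*n}\|_\theta\le C\exp(2\theta rk+2\delta qk^2).$$

For $k\le C_0/(rq)$, our choice of $\delta$ bounds this sum by $Ce^{(1+\theta_0)rk}$. For larger $k$, we have $w_\theta\le e^{rk}$, and Eq. (A7) bounds the sum by $Ce^{rk}$. Both bounds are integrable against $k^4e^{-2rk}$, so Eq. (D3) proves the claim.

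**Closing the estimate.** Choose $R$ so large that, by the claim and Eq. (D4), $\|\mu_1\|_\theta\le\delta$ implies $\|\mu_1\|_\theta\le\delta/2$. By Eq. (A7), we may also arrange that $\|\mu_1\|_\theta\le\delta/2$ at $\theta=0$.

For fixed $\epsilon$, the norm is continuous in $\theta$, because $d$ is bounded. It therefore remains at most $\delta/2$ up to $\theta_0$, and the claim gives $\nu\le C_1/(\kappa w_{\theta_0})$. By Eq. (A8), $\Gamma\ge c\,w_{\theta_0}$. On $[0,2\omega_0]$ we have $d(\omega)=|\omega-\omega_0|$, so letting $\epsilon\to0$ and then $\theta_0\uparrow1$ proves Eq. (D2).

For erf, choose $r^2\ge z$. Then Eq. (D2) matches Theorem 2. For tanh, let $r\uparrow\pi/2$. This matches Theorem 2 when $z\le\pi^2/4$.

### 2. Additional noise for tanh

It remains to treat $z>r^2$, where now $r=\pi/2$. Let $\alpha<\pi/2$ be the minimizer in Eq. (8), and put
$$s=\frac r{\sec\alpha-1},\qquad y=s^2\sec\alpha .$$
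Stationarity in $\alpha$ gives $z=y\tan\alpha$, and $E_r(z)=\alpha z+rs$.

Choose odd $n$ with $\epsilon n\to y$. In Eq. (D1), retain only $k\in[s/q,s/q+1]$, where $b(k)\ge e^{-rk}$. Since $p_n\ge h_n$, Stirling's formula gives
$$\liminf\epsilon\ln p_n\ge y\ln(s^2/y)+y-s^2-2rs=-y\ln\sec\alpha-rs.\tag{D5}$$

For $R>\max(1,\tan\alpha)$, let $v=(1-1/R)u_*\mathbf 1_{[-R,R]}$. By Theorem 1, $u\ge v$ for small $\epsilon$. Put $\xi=(\omega-\omega_0)/\kappa$, so that $|\xi|/n\to\tan\alpha$. In $\mu^{*n}$, keep the terms with $(n+1)/2$ frequencies near $\omega_0$ and the others near $-\omega_0$. This gives
$$\kappa\mu^{*n}(\omega)\ge2^{-n}\binom n{(n+1)/2}v^{*n}(\xi)\ge\frac1{(n+1)nR}\int_{|\xi|}^\infty v^{*n}.$$
The last step uses that $v^{*n}$ is even, log-concave and supported in $[-nR,nR]$.

Apply Cramér's theorem [15] to the normalization of $v$. It states that the logarithm of the last integral, divided by $n$, tends to $-I_R$, where
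$$I_R=\sup_t\Big[t\tan\alpha-\ln\int e^{t\xi}v(\xi)\,d\xi\Big].$$
As $R\to\infty$, the concave function in brackets converges locally uniformly on $(-\pi/2,\pi/2)$ to $t\tan\alpha-\ln\sec t$. This limit has a strict maximum at $t=\alpha$, so $I_R\to\alpha\tan\alpha-\ln\sec\alpha$.

Combining this with Eq. (D5) and $\nu\ge p_n\mu^{*n}$, we find
$$\liminf\epsilon\ln\nu(\omega)\ge-\alpha z-rs=-E_r(z).$$
Together with Eqs. (A8) and (D2), this completes the proof. ∎

## Appendix E: The piecewise-linear rate function

We prove Theorem 4. All constants in this appendix are absolute. Rescale frequency so that $\Omega=1$ and $\max\mu=K$. Chebyshev's inequality gives $\int_{-2}^2\mu\ge3/4$, and hence $K\ge3/16$.

**High convolution powers fill the low frequencies.** Fix $|\tau|\ge1$, and write $|\rho(\tau)|=\int\cos(\omega\tau-\varphi)\mu\,d\omega$ with $\varphi\in\{0,\pi\}$. The set of $\omega\in[-2,2]$ for which $\omega\tau-\varphi$ is within $\delta$ of $2\pi\mathbb Z$ has length at most $6\delta$. For $\delta=1/(24K)$, its mass is at most $1/4$. Therefore
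$$|\rho(\tau)|\le1-\tfrac12(1-\cos\delta)\le1-c/K^2\qquad(|\tau|\ge1).$$
By Plancherel's identity,
$$\int_{|\tau|\ge1}|\rho|^n\le2\pi Ke^{-c(n-2)/K^2}.$$

On the other hand, $\rho(\tau)\ge1-\tau^2/2$, so $J_n:=\int_{-1}^1\rho^n\ge c/\sqrt n$. Put $n_0=\lceil CK^2\ln(2+K)\rceil\ge3$, with $C$ large. For all $n>n_0$, the integral over $|\tau|\ge1$ is then at most $J_n/4$.

We have $2\pi\mu^{*n}(\omega)=\int\rho^n\cos\omega\tau\,d\tau$, and $\cos\omega\tau\ge1/2$ when $|\omega|,|\tau|\le1$. It follows that
$$\mu^{*n}(\omega)\ge\max\Big\{\frac c{\sqrt n},\ \frac15\|\mu^{*n}\|_\infty\Big\}\qquad(n>n_0,\ |\omega|\le1).\tag{E1}$$

**High orders carry enough weight, uniformly in $q$.** Let $F(t)=\sum_{n\ge3}h_nt^n$. Price's theorem, applied to the two corners of $\phi_{PL}$ as in Ref. [3], gives
$$F''(t)=\frac{B(t)}{\sqrt{1-t^2}},\qquad B(t)=\frac q\pi\Big[e^{-1/(q(1+t))}-e^{-1/(q(1-t))}\Big].$$
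The function $B$ is nonnegative and increasing on $[0,1)$.

Choose $t^2=2n_0/(2n_0+1)$. Then $t^{n_0}\ge e^{-1/4}$, so
$$\sum_{3\le n\le n_0}h_n\le e^{1/4}F(t)=e^{1/4}\int_0^t(t-s)F''(s)\,ds\le e^{1/4}B(t).$$
Since $B$ is increasing, $tF'''(t)\ge2n_0F''(t)$. In the power series of $tF'''$, the terms $n\le n_0$ contribute at most $n_0F''(t)$. Hence
$$\sum_{n>n_0}n^3t^{n-2}h_n\ge n_0F''(t)\ge n_0^{3/2}B(t).$$
Finally, $n^{7/2}t^{n-2}\le Cn_0^{7/2}$ for all $n$. These three estimates give
$$\sum_{n>n_0}\frac{p_n}{\sqrt n}\ge\frac c{n_0^2}\sum_{3\le n\le n_0}p_n.\tag{E2}$$

**Conclusion.** Every convolution power of $\mu$ is bounded by $K$. For $|\omega|\le1$, Eqs. (E1) and (E2) therefore imply
$$\max\nu\le K\sum_{3\le n\le n_0}p_n+5\sum_{n>n_0}p_n\mu^{*n}(\omega)\le(CKn_0^2+5)\,\nu(\omega).$$
Substituting the value of $n_0$ proves the theorem. ∎
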